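# Distributed and Private Synthesis from Embeddings with Optimal Semantic Support Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao et al. (2026) gave a two-server protocol for differentially private (DP) text synthesis and introduced *semantic support protection* (SSP), which keeps outputs away from records with fewer than $t$ neighbors within distance $r$. Their analysis separates such records from a noiseless centroid by less than $r/2$, and it has no utility guarantee. We determine the radii that can be achieved together.

For $N$ embeddings in dimension $d=\Omega(\eta^{-2}\log N)$, we give an $(\varepsilon,\delta)$-DP algorithm with three properties that hold with high probability. Every output is farther than the full radius $r$ from every infrequent record. Every record with $T=O(t/\eta)+\widetilde O_\eta(\sqrt d/\varepsilon)$ neighbors has an output within $(1+\eta)r$. Every output has $t$ records within $(\sqrt2+\eta)r$. The algorithm runs in polynomial time for fixed $\eta$, needs no norm bound, and uses one phase of user participation.

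The constants $1$ and $\sqrt2$ are optimal. For outputs of polynomial size, both terms of $T$ are necessary, the second up to logarithmic factors at fixed $\eta$. We also show that the earlier DP bound fails on sufficiently large datasets.

## 1 Introduction

Private text synthesis can be carried out in an embedding space: one releases DP vectors and inverts them into texts. Bao, Chang, Shahin Shamsabadi, Yu and Xiao [1] do this without a trusted curator. Their algorithm, Fre-E2T, hashes embeddings to a random grid and releases a noisy centroid for each heavy bucket. They state a DP guarantee [1, Thms. 4 and 8] and an SSP guarantee [1, Thm. 5]. These results leave four gaps.

**(1) Weak protection.** The proved distance between a noiseless centroid and an infrequent record is $\frac{\tau-6p_st}{2\tau}r$, where $\tau$ is the bucket threshold and $p_s$ the sampling rate. This is always below $r/2$, and it is negative for the recommended $\tau=p_st$. Any further distance comes from DP noise, which shrinks as the bucket grows. The failure bound concerns one centroid and grows with the sampled bucket size $h$. At the default grid parameters its first term is about $5\cdot10^{-5}\binom h2$, which exceeds $1$ for $h\ge201$.

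**(2) No utility guarantee.** The empty output satisfies SSP. The question is how much protection is compatible with covering the frequent records, and [1] studies coverage only experimentally.

**(3) Privacy depends on the hash.** The noise is calibrated to the distance of one colliding pair. A large dataset supplies many candidates for a distant collision, and the DP bound then fails (Proposition 4).

**(4) Two phases.** Users must return after the heavy buckets are announced.

### 1.1 Our Contributions

Our algorithm, Lift-E2T, replaces disjoint buckets by overlapping groups. It estimates the mean and variance of every large group, and displaces each mean by an amount that restores the variance lost in averaging.

**(1) Full protection with full recall.** Theorem 5, our main result, protects all infrequent records at radius $r$ and covers all sufficiently frequent records at radius $(1+\eta)r$.

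**(2) Worst-case privacy in one phase.** DP holds for every value of the public randomness, and each user sends one message to each server (Theorem 3 and Corollary 6).

**(3) A near-linear variant.** With the buckets of Fre-E2T, we obtain the same DP and SSP guarantees using $\widetilde O(Nd)$ server work. Coverage is then guaranteed for heavy buckets (Theorem 7).

**(4) Lower bounds.** Theorem 8 shows that the radii and both terms of the threshold are necessary, as is a logarithmic lower bound on the dimension.

| Proved guarantee | Fre-E2T [1] | Lift-E2T | Lower bound |
|---|---|---|---|
| Protection radius | below $r/2$ before DP noise | $r$ | — |
| Recall radius | none | $(1+\eta)r$ | $r$ |
| Precision radius | none | $(\sqrt2+\eta)r$ | $(\sqrt2-o(1))r$ |
| Neighbors needed for recall | none | $O(t/\eta)+\widetilde O_\eta(\sqrt d/\varepsilon)$ | $\Omega(t/\eta)+\widetilde\Omega(\sqrt d/\varepsilon)$ |
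| User phases | two | one | — |

## 2 Problem Definition

There are $N\ge2$ enrolled users, each holding at most one text. A public model $E$ maps the texts to a multiset $X\subset\mathbb R^d$ of *records*. We release a finite set $Y\subset\mathbb R^d$ to be inverted into texts. As in [1, Thm. 5], geometric guarantees concern the released vectors. Norms are Euclidean, and $\widetilde O$ hides powers of $\log(Nd/(\varepsilon\delta\beta\eta))$, where $\beta$ is the failure probability.

**Threat model.** We use the model of [1]. There are two non-colluding servers, all parties are honest-but-curious, and users do not communicate with each other. Arithmetic and noise sampling are treated as exact.

### 2.1 Differential Privacy Requirement

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]+\delta$ for every event $O$ and all datasets of size at most $N$ that differ by adding or deleting one record. We use composition, group privacy and the exponential mechanism as in [7].

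### 2.2 Semantic Support Protection and Utility

A record $x$ is *$(r,t)$-frequent* if at least $t$ records, itself included, lie within distance $r$ of it. Otherwise it is *$(r,t)$-infrequent*.

**Definition 1 (SSP [1]).** A mechanism has $(r,t,r^*,\delta^*)$-SSP if $\Pr[\operatorname{dist}(x,Y)\le r^*]\le\delta^*$ for every dataset and each of its $(r,t)$-infrequent records $x$.

The recommended choice in [1] is $r^*=r$.

**Definition 2 (Utility).** A set $Y$ has *recall radius $\alpha r$ at threshold $T$* if every $(r,T)$-frequent record is within $\alpha r$ of $Y$. It has *precision radius $Rr$* if every $y\in Y$ has at least $t$ records within $Rr$.

## 3 Related Work

We know of no SSP theorem other than that of [1]. The closest utility results concern private clustering. Nissim, Stemmer and Vadhan [15] and Nissim and Stemmer [14] locate one dense ball. Ghazi, Kumar and Manurangsi [9] do so with radius factor $1+\eta$ and additive error $\widetilde O_\eta(\sqrt d/\varepsilon)$, in time $(Nd)^{O_\eta(1)}$.

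Cohen et al. [6] iterate such algorithms to cover all dense balls, with radius factor $3$. They handle all centers and a range of radii with few outputs, whereas we fix one radius and allow polynomially many outputs. Chang et al. [5] give one-round distributed algorithms for $k$-means. None of these results keeps outputs away from infrequent records.

Several of our ingredients are known. The main privacy tool is the relative-error mechanism PREM of Ghazi et al. [8]. The binary code is that of Boufounos and Rane [4], in the spirit of [13]. Rotating randomly and estimating coordinates separately comes from [15], and finding groups in low dimension before estimating their centers is used in [9, 15]. Guibas, Mérigot and Morozov [11] use the representation of mean squared distances by weighted barycenters. Restoring variance after aggregation appears in statistical disclosure control [2, 16]. Our contribution is the joint guarantee for protection, recall and precision, together with its optimality.

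## 4 Synthesizing from Lifted Centroids

From now on we rescale so that $r=1$ in algorithms and proofs.

**Lifting a centroid.** For a group $S$ of records with mean $\mu$ and variance $v=\frac1{|S|}\sum_{x'\in S}\|x'-\mu\|^2$, put

$$F_S(x):=\frac1{|S|}\sum_{x'\in S}\|x'-x\|^2=\|\mu-x\|^2+v. \tag{1}$$

If $x$ is infrequent, then $F_S(x)\ge1-t/|S|$ for every group. If $S$ is the neighborhood of $x$, then $F_S(x)\le1$. Thus $F_S$ separates the two cases at the right radius, while squared distance to the centroid falls short of it by $v$. For a unit vector $\theta$ nearly orthogonal to all differences of records, the point $\mu+\sqrt v\,\theta$ has squared distance about $F_S(x)$ from every record $x$.

**Technical challenges.** Neighborhoods overlap, so one record can affect polynomially many means. Composition over groups is too costly. Removing the records of each processed group is also unsuitable, because it can scatter the neighbors of a frequent record among other groups. We instead index groups by short binary codes. For each coordinate, one private histogram then describes all groups at once, and we compose only $d$ times.

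We use two known tools.

**Lemma 1 (Stable histogram; see [12]).** Let each record have one key. Add $\mathrm{Lap}(1/\varepsilon')$ to each nonzero count, and report only noisy counts above $1+\ln(1/\delta')/\varepsilon'$. This is $(\varepsilon',\delta')$-DP. With probability at least $1-\beta'$, every count has error at most $1+\ln(N/(\beta'\delta'))/\varepsilon'$, where unreported counts are read as zero. Unoccupied keys are never reported.

**Lemma 2 (PREM [8, Thm. 3.1]).** Let $\mathcal F$ be a family of subsets of a finite set $\mathcal U$. Let $\varepsilon'\in(0,1]$, $\delta',\beta'\in(0,1)$ and $\zeta\in(0,1/2)$. There is a mechanism on histograms $h$ of $N$ elements of $\mathcal U$ that is $(\varepsilon',\delta')$-DP under replacement of one element and has the following accuracy. With probability at least $1-\beta'$, it returns a nonnegative histogram $\hat h$ with $|\hat h(f)-h(f)|\le\zeta h(f)+A'$ for all $f\in\mathcal F$, where

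$$A'=\widetilde O\Big(\frac1{\zeta\varepsilon'}\big(\log N\log\tfrac1{\delta'}\big)^{3/2}\sqrt{\log|\mathcal U|}\,\log\tfrac{|\mathcal F|}{\beta'}\Big).$$

The algorithm in [8] makes $O(\zeta^{-2}\log N\log|\mathcal U|)$ passes of at most $|\mathcal F|^2$ counting queries each, so it runs in polynomial time.

### 4.1 The Complete Algorithm

Let $\varepsilon,\eta\in(0,1]$ and $\delta,\beta\in(0,1/2)$. Set

$$\gamma=\frac\eta{10},\quad \lambda=2\ln\frac{8N^2d}\beta,\quad \zeta=\frac\gamma{800\lambda},\quad w=4\sqrt{\frac\lambda d},\quad \Delta=\frac\gamma{10\sqrt d},\quad W=\frac{8N^2\sqrt d}\beta,$$

$$\xi=\frac\gamma{25},\quad k=\Big\lceil\frac{\ln(8N^2/\beta)}{2\xi^2}\Big\rceil,\quad \varepsilon_0=\frac{\varepsilon}{8\sqrt{d\ln(4/\delta)}},\quad \delta_0=\frac\delta{4d}.$$

Let $p(s)=\mathbb E\operatorname{dist}(sG/(2\pi),2\mathbb Z)$ for a standard Gaussian $G$, and let $\rho=p(1)+\xi$.

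The public randomness consists of independent draws of a uniform orthogonal matrix $U$, a uniform unit vector $\theta$, vectors $g_1,\dots,g_k\sim\mathcal N(0,I_d)$, uniform offsets $o_1,\dots,o_k\in[0,1)$, and a uniformly shifted grid of side $W$ in $\mathbb R^d$.

**Step 1: Local encoding.** A user with record $x$ rounds $Ux$ to the nearest point $z(x)\in\Delta\mathbb Z^d$. It also computes the code $\phi(x)\in\{0,1\}^k$ with bits

$$\phi_l(x)=\big\lfloor\langle g_l,x\rangle/(2\pi)+o_l\big\rfloor\bmod2.$$

**Step 2: Coarse localization.** Apply Lemma 1 with parameters $(\varepsilon/2,\delta/2,\beta/8)$, using as key the grid cell that contains $z(x)$. A record is *retained* if its cell is reported. If no cell is reported, output nothing. Otherwise let $G_j$ be the set of multiples of $\Delta$ in the projections of the reported cells to coordinate $j$. Then $|G_j|\le N(W/\Delta+1)$.

**Step 3: DP marginals of all groups.** For $c\in\{0,1\}^k$, let $B_c$ be the Hamming ball of radius $\rho k$ around $c$. The group $S_c$ consists of the retained records with codes in $B_c$.

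For each $j\in[d]$, form the pairs $(\phi(x),z_j(x))$ of the retained records and pad them to $N$ entries with a symbol $\bot$. Apply Lemma 2 on $(\{0,1\}^k\times G_j)\cup\{\bot\}$ with parameters $(\varepsilon_0,\delta_0,\beta/(4d),\zeta)$. The queries are

$$B_c\times\{u\in G_j:u\le a\},\qquad c\in\{0,1\}^k,\ a\in G_j.$$

From the result $\hat h_j$, define a measure on $G_j$ by $\nu_{c,j}(u)=\hat h_j(B_c\times\{u\})$.

Let $A$ be the larger of the additive error bounds in Steps 2 and 3, evaluated at the upper bound on $|G_j|$. Both $\log|\mathcal U|$ and $\log|\mathcal F|$ are $\widetilde O(\eta^{-2})$, so $A=\widetilde O(\sqrt d/(\varepsilon\eta^4))$. Put

$$T=4\max\{t/\gamma,\ A/\zeta\}. \tag{2}$$

**Step 4: Lifted centroids.** For each $c$, do the following.

1. *Size test.* Skip $c$ if some $\nu_{c,j}$ has total mass below $T/2$.
2. *Moments.* Normalize each $\nu_{c,j}$, take a median $m_j$, and clip the distribution to $[m_j-w,m_j+w]$. Let $\hat u_j$ and $\hat v_j$ be the resulting mean and variance. Set $\hat\mu=U^\top\hat u$ and $\hat v=\sum_j\hat v_j$.
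3. *Variance test.* Skip $c$ if $\hat v>1+4\gamma$.
4. *Release.* Add $y=\hat\mu+\sqrt{\hat v+7\gamma}\;\theta$ to $Y$.

## 5 Privacy and Utility Analysis

### 5.1 Differential Privacy Guarantees

**Theorem 3 (Overall DP guarantee).** For every $d$ and every value of the public randomness, the reported cells, the histograms $\hat h_j$ and the set $Y$ are jointly $(\varepsilon,\delta)$-DP.

*Proof.* Step 2 is $(\varepsilon/2,\delta/2)$-DP. Fix its output. Adding a record either leaves the padded inputs of Step 3 unchanged or replaces one $\bot$ in each. Each of the $d$ calls is therefore $(\varepsilon_0,\delta_0)$-DP. By advanced composition, they are together DP with parameters

$$\varepsilon_0\sqrt{2d\ln(4/\delta)}+d\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon/2\qquad\text{and}\qquad d\delta_0+\delta/4=\delta/2.$$

Compose this with Step 2. Step 4 is post-processing. ∎

This proof uses no property of the hash. In contrast, the proof of [1, Lemma 2] bounds the collision probability of a fixed pair, but applies the bound to a partner chosen among the records that did collide. The difference matters on large datasets.

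**Proposition 4.** Fix the parameters of Fre-E2T, with projection dimension smaller than $d$ and Gaussian noise added per bucket or per participating user. If its counts and centroids, together with its public randomness, are $(\varepsilon,\delta)$-DP on all finite datasets in $\mathbb R^d$ for some finite $\varepsilon$, then $\delta\ge0.8p_s$.

The proof is in Appendix C. It uses large datasets with widely spread embeddings, and it is not an attack on the experiments of [1].

### 5.2 Semantic Support Protection

**Theorem 5 (Main theorem).** Let $r>0$ and $t\ge1$, and suppose $d\ge200\eta^{-2}\ln(4N^2/\beta)$. Lift-E2T is $(\varepsilon,\delta)$-DP, runs in time $d^{O(1)}(N/\beta)^{O(1/\eta^2)}$, and has threshold

$$T\le\frac{40t}\eta+\widetilde O\Big(\frac{\sqrt d}{\varepsilon\eta^5}\Big).$$

For every dataset of at most $N$ points in $\mathbb R^d$, the following hold together with probability at least $1-\beta$.

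1. **Protection.** Every output is farther than $r$ from every $(r,t)$-infrequent record.
2. **Recall.** Every $(r,T)$-frequent record is within $(1+\eta)r$ of an output.
3. **Precision.** Every output has at least $t$ records within $(\sqrt2+\eta)r$.

In particular, Lift-E2T has $(r,t,r,\beta)$-SSP.

The proof, in Appendix A, has three parts. First, every group has bounded diameter, and the neighborhood of each frequent record is approximately a group. Second, bounded diameter turns relative errors in the marginals into small errors in the mean and variance. Third, identity (1) converts these estimates into the three distance bounds.

## 6 Distributed Implementation

**Corollary 6.** Assuming oblivious transfer, Lift-E2T has a two-server protocol in which each user sends each server one message of $k$ bits and $O(d)$ words. The view of either server, together with any set of users, is computationally $(\varepsilon,\delta)$-DP for each remaining user.

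*Proof.* Each user splits $(\phi(x),z(x))$ into two additive shares. A user without a text shares $\bot$. The servers evaluate Steps 2 and 3 by semi-honest two-party computation [10, Ch. 7], opening only the reported cells and the $\hat h_j$. One share of a message is uniform. By the security of two-party computation, the coalition's view can be simulated from its own inputs, the public randomness and the opened values. These values are DP by Theorem 3. ∎

Step 4 can run in the clear, or inside the secure computation if the servers should see only $Y$. If users without texts stay silent, the servers also learn the number of participants, as the tagging server of [1] does.

### 6.1 A Variant with Near-Linear Server Work

Protection does not require overlapping groups. In the *bucket variant*, we replace $\phi(x)$ by

$$b(x)=\big(\lfloor\langle g_l,x\rangle/2+o_l\rfloor\big)_{l\le k'},\qquad k'=\lceil\ln(4N^2/\beta)\rceil.$$

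These are the buckets of Fre-E2T with projection dimension $k'$ and edge $2r/\sqrt{k'}$, and we take them as the groups. We omit Step 2 and the variance test. In Step 3, for each $j$, we apply Lemma 1 with parameters $(\varepsilon_0,\delta_0,\beta/(4d))$ to the keys $(b(x),z_j(x))$. The reported counts define the measures $\nu_{b,j}$. We define $T$ by (2), with

$$A=(w/\Delta+1)\big(1+\varepsilon_0^{-1}\ln(4Nd/(\beta\delta_0))\big).$$

**Theorem 7.** The bucket variant is $(\varepsilon,\delta)$-DP for every value of the public randomness. It has a one-phase protocol with $\widetilde O(Nd)$ server operations, and

$$T=O\Big(\frac t\eta+\frac{\sqrt d}{\varepsilon\eta^2}\log^3\frac{Nd}{\beta\delta}\Big).$$

Under the dimension condition of Theorem 5, the following hold together with probability at least $1-\beta$.

1. Every output is farther than $r$ from every $(r,t)$-infrequent record.
2. There are at most $4N/T$ outputs.
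3. Every bucket $S$ with $|S|\ge T$ yields an output $y$ with $\|y-x\|^2\le F_S(x)+4\eta r^2$ for all $x\in S$.

The proof is at the end of Appendix A.

## 7 Lower Bounds

The following bounds hold even with a trusted curator and unlimited computation. They are proved in Appendix B.

**Theorem 8.** Let $d\ge2$, let $T\ge t\ge3$ be integers, and let $N>T$, $\varepsilon\le1$ and $\delta,\delta^*\le1/100$. Suppose an $(\varepsilon,\delta)$-DP mechanism has $(r,t,r,\delta^*)$-SSP, and covers each $(r,T)$-frequent record within $\alpha r$ with probability at least $0.9$. Put $\kappa=2\sqrt{\ln T/(d-1)}$.

- **(a)** Necessarily $\alpha\ge1$.
- **(b)** If the mechanism has precision radius $Rr$ with probability at least $0.9$, then $R^2\ge2-2\sqrt{1/t+\kappa}$.
- **(c)** If $\alpha\le2$, $t\ge34$ and $\kappa\le1/32$, then $d\ge\log_9\frac1{10(\delta+\delta^*)}$.
- **(d)** Suppose $\alpha=1+\eta$ with $0<\eta\le1/16$, and $\delta,\delta^*\le\eta/4$ and $d\ge32/\eta^2$. If $|Y|\le e^{\eta^2d/8}$ always, then $T>(t-2)\lfloor1/(8\eta)\rfloor$.
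- **(e)** Suppose $\alpha\le2$, $\varepsilon\le1/4$, $N\ge\sqrt d/\varepsilon$ and $\delta\le1/(20N)$. If $|Y|\le\exp(d^{1/3})$ always, then $T=\Omega\big(\sqrt d/(\varepsilon\log^{3/2}d)\big)$ for all sufficiently large $d$.

The bound in (b) tends to $R\ge\sqrt2$ when $t\to\infty$ and $\log T=o(d)$. For fixed $\eta$, large $d$ and $N/\beta=d^{O(1)}$, Lift-E2T meets the output-size conditions of (d) and (e). Part (e) is a reduction to the averaging lower bound of Peter, Tsfadia and Ullman [17].

## 8 Design Choices and Limitations

**Cost.** Lift-E2T needs general secure computation between the servers, which is heavier than the secure aggregation of [1]. Its running time and output size have exponent $O(1/\eta^2)$. The bucket variant avoids this exponent but has a weaker coverage guarantee. Our results are asymptotic: the constants do not give useful bounds at the experimental scale of [1], and we report no experiments.

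**From vectors to texts.** If the inverter satisfies $\|E(\mathrm{Invert}(y))-y\|\le e_0$ on the outputs, Theorem 5 holds for the texts with each radius worsened by $e_0$. We prove nothing about any particular inverter, which might undo part of the lift. Displacement of this size is sometimes unavoidable. In the instance used for Theorem 8(b), outputs must stay at distance about $r$ from the center of the cluster.

**Intermediate frequencies.** Records with at least $t$ but fewer than $T$ neighbors receive DP, but neither geometric guarantee. Theorem 8(d) and (e) show that such a gap is necessary.

## 9 Conclusion

In high dimension, differential privacy is compatible with protecting infrequent records and covering frequent ones at essentially the same radius, using one phase of user participation. It remains open whether the optimal recall radius can be reached using secure sums alone.

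## Appendix A. Proofs for Protection and Utility

We use the spherical cap bound [3]: if $\theta$ is a uniform unit vector in $\mathbb R^d$ and $e$ is a fixed unit vector, then $\Pr[\langle\theta,e\rangle\ge u]\le e^{-du^2/2}$ for $u\ge0$.

**Good events.** Given $g_l$, the bits $\phi_l(x)$ and $\phi_l(x')$ differ with probability $\operatorname{dist}(\langle g_l,x-x'\rangle/(2\pi),2\mathbb Z)$. Hence the normalized Hamming distance $H(x,x')$ of the codes is an average of $k$ independent bits of mean $p(\|x-x'\|)$. Consider the following events, where $x,x'$ range over all records.

- **(E1)** $|H(x,x')-p(\|x-x'\|)|<\xi$. By Hoeffding's inequality, this fails with probability at most $N^2e^{-2k\xi^2}\le\beta/8$.
- **(E2)** $\|U(x-x')\|_\infty\le\sqrt{\lambda/d}\,\|x-x'\|$. This fails with probability at most $N^2de^{-\lambda/2}=\beta/8$.
- **(E3)** $|\langle\theta,x-x'\rangle|\le\gamma\|x-x'\|$. This fails with probability at most $N^2e^{-\gamma^2d/2}\le\beta/4$, by the dimension condition.
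- **(E4)** If $\|x-x'\|\le1$, then $z(x)$ and $z(x')$ share a grid cell. Such a pair has $\|z(x)-z(x')\|_1\le2\sqrt d$, so it is separated with probability at most $2\sqrt d/W$. The event fails with probability at most $\beta/8$.
- **(E5)** The accuracy bounds of Steps 2 and 3 hold. This fails with probability at most $\beta/8+\beta/4$.

All five hold with probability at least $1-\beta$, and we assume them from now on. By (E5), the measures $\nu_j=\nu_{c,j}$ of each group $S=S_c$ satisfy

$$\big|\nu_j((-\infty,a])-|\{x\in S:z_j(x)\le a\}|\big|\le\zeta|S|+A\qquad\text{for all }j\in[d],\ a\in\mathbb R. \tag{3}$$

**Lemma 9 (Groups).** Every group has diameter at most $3$. If $x$ is $(1,T)$-frequent, then $S_{\phi(x)}$ has at least $T$ records, all within $1+\gamma$ of $x$.

*Proof.* The Fourier series of the triangle wave gives

$$p(s)=\frac12-\frac4{\pi^2}\sum_{m=1,3,5,\dots}m^{-2}e^{-m^2s^2/8}.$$

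Thus $p$ is increasing, and $p(3)\ge(1-e^{-9/8})/2>0.33$. On $[1,1.1]$ we have $p'(s)\ge se^{-s^2/8}/\pi^2\ge0.08$, so $p(1+\gamma)\ge p(1)+2\xi$. Also $p(1)\le\mathbb E|G|/(2\pi)<0.127$.

Two members of a group have $H\le2\rho$. By (E1), their distance $s$ satisfies $p(s)<2p(1)+3\xi<0.27$, so $s<3$.

Let $x$ be $(1,T)$-frequent. By (E4), its neighbors share its cell. This cell has at least $T>A$ records, so it is reported by (E5). By (E1), all the neighbors then belong to $S_{\phi(x)}$. Conversely, each $x'\in S_{\phi(x)}$ has $p(\|x-x'\|)<\rho+\xi\le p(1+\gamma)$. ∎

**Lemma 10 (Moments).** Assume (E2). Let $S$ have diameter at most $3$, and let its measures satisfy (3). If $|S|\ge T$, then $S$ passes the size test. If $S$ passes the size test, then $|S|\ge T/4$, $\|\hat\mu-\mu\|\le\gamma$ and $|\hat v-v|\le\gamma$.

*Proof.* By (2), $A\le\zeta T/4$. If $|S|<T/4$, each total mass is less than $(1+2\zeta)T/4<T/2$. If $|S|\ge T$, each is at least $(1-2\zeta)|S|\ge T/2$. This proves the claims about size.

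Suppose $S$ passes, and put $n=|S|\ge T/4$. The error in (3) is at most $2\zeta n$. Let $b$ be a true cumulative count, $b'$ its estimate, and $n'$ the estimated total. Since $0\le b'\le n'$,

$$\Big|\frac{b'}{n'}-\frac bn\Big|\le\frac{|b'-b|+|n'-n|}n\le4\zeta.$$

So the distribution function of the normalized $\nu_j$ is within $4\zeta$ of that of the values $z_j(x)$, $x\in S$.

By (E2), these values lie in an interval $I$ of length $3\sqrt{\lambda/d}+\Delta\le w$. Since $4\zeta<1/2$, we have $m_j\in I$, and hence $I\subseteq J:=[m_j-w,m_j+w]$. After clipping, both distributions are supported on $J$, and their distribution functions still differ by at most $4\zeta$.

Integration by parts shows that the expectations of a smooth function $f$ differ by at most $4\zeta\int_J|f'|$. The first moments about $m_j$ thus differ by at most $8\zeta w$, and the second moments by at most $8\zeta w^2$. The variances differ by at most $8\zeta w^2+2w\cdot8\zeta w=24\zeta w^2$.

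Summing over coordinates, the errors with respect to the points $z(x)$ are at most $8\zeta w\sqrt d=32\zeta\sqrt\lambda\le\gamma/2$ for the mean, and $24\zeta w^2d=384\zeta\lambda\le\gamma/2$ for the variance.

Finally, rounding moves each point by at most $\gamma/20$. It therefore moves the mean and the square root of the variance by at most $\gamma/20$. As $\sqrt v\le3$, it changes the variance by at most $(\gamma/20)(6+\gamma/20)\le\gamma/2$. ∎

**Lemma 11 (Lifting).** Assume (E3). Let $S$ be a nonempty group with $\|\hat\mu-\mu\|\le\gamma$ and $|\hat v-v|\le\gamma$. Its output $y$ is within $\gamma$ of a point $y^\circ$ such that, for every record $x$,

$$(1-2\gamma)F_S(x)+6\gamma-8\gamma^2\le\|y^\circ-x\|^2\le(1+2\gamma)F_S(x)+9\gamma.$$

*Proof.* Put $s=\sqrt{\hat v+7\gamma}$, $y^\circ=\mu+s\theta$ and $F=F_S(x)$. By (1),

$$\|y^\circ-x\|^2=F+(s^2-v)+2s\langle\theta,\mu-x\rangle,\qquad 6\gamma\le s^2-v\le8\gamma.$$

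Averaging (E3) over $S$ and applying Cauchy–Schwarz gives $|\langle\theta,\mu-x\rangle|\le\gamma\sqrt F$. Since $v\le F$, the last term has absolute value at most $\gamma(s^2+F)\le2\gamma F+8\gamma^2$. The bounds follow because $8\gamma^2\le\gamma$. ∎

**Proof of Theorem 5.** Privacy is Theorem 3, and the bound on $T$ follows from (2). The domains and query families in Step 3 have size $O(2^kN(W/\Delta+1))$, which gives the running time. By Lemmas 9 and 10, every output comes from a group with $|S|\ge T/4\ge t/\gamma$ to which Lemma 11 applies. Recall that $\gamma\le1/10$.

*Protection.* If $x$ is infrequent, fewer than $t$ members of $S$ are within distance $1$ of it, so $F_S(x)\ge1-\gamma$. Therefore

$$\|y^\circ-x\|^2\ge1+3\gamma-6\gamma^2>(1+\gamma)^2,$$

and $\|y-x\|>1$.

*Recall.* Let $x$ be $(1,T)$-frequent and let $S=S_{\phi(x)}$. By Lemma 9, $|S|\ge T$ and $v\le F_S(x)\le(1+\gamma)^2\le1+3\gamma$. By Lemma 10, $S$ passes both tests. Its output satisfies

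$$\|y^\circ-x\|^2\le(1+2\gamma)(1+\gamma)^2+9\gamma\le(1+7\gamma)^2,$$

so $\|y-x\|\le1+8\gamma\le1+\eta$.

*Precision.* A group that passes both tests has $v\le1+5\gamma$. By Markov's inequality, the fraction of its members with $\|x-\mu\|^2>1+7\gamma$ is at most $(1+5\gamma)/(1+7\gamma)\le1-\gamma$. Hence at least $\gamma|S|\ge t$ members have $F_S(x)\le2+12\gamma$. For each of them,

$$\|y^\circ-x\|^2\le2+25\gamma+24\gamma^2\le(\sqrt2+9\gamma)^2,$$

so $\|y-x\|\le\sqrt2+\eta$. ∎

**Proof of Theorem 7.** Privacy follows from Lemma 1 and the composition in Theorem 3. Each histogram has a circuit of $\widetilde O(N)$ word operations: sort the keys with a sorting network, count by a scan, add noise, blank the unreported entries, and sort again. The argument of Corollary 6 then gives the protocol. The bound on $T$ follows from (2) and $w/\Delta=40\sqrt\lambda/\gamma$.

Two records at distance $D>3$ agree in one coordinate of $b$ with probability

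$$\mathbb E\max\{0,1-D|G|/2\}\le\frac2{D\sqrt{2\pi}}<\frac1e.$$

So all buckets have diameter at most $3$, except with probability $N^2e^{-k'}/2\le\beta/8$. Assume this, (E2), (E3) and the accuracy of the $d$ histograms. Together these hold with probability at least $1-\beta$.

Each bucket occupies at most $w/\Delta+1$ keys in each histogram, and unoccupied keys have no error. Thus (3) holds, and Lemmas 10 and 11 apply. Protection follows exactly as above. Buckets that yield outputs are disjoint and have at least $T/4$ records, which bounds their number. A bucket with at least $T$ records passes the size test, and each of its members has $F=F_S(x)\le9$. Therefore

$$\|y-x\|^2\le\big(\sqrt{(1+2\gamma)F+9\gamma}+\gamma\big)^2\le F+34\gamma\le F+4\eta.\qquad∎$$

## Appendix B. Proof of the Lower Bounds

Let $X$ have $T$ records, let $Y$ be the output on $X$, and fix $q\in\mathbb R^d$. Comparing $X$ with $X\cup\{q\}$ gives two facts.

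- **(F)** If every record is within $1$ of $q$, then $\Pr[\operatorname{dist}(q,Y)\le\alpha]\ge(0.9-\delta)/e\ge0.32$.
- **(I)** If at most $t-2$ records are within $1$ of $q$, then $\Pr[\operatorname{dist}(q,Y)\le1]\le e\delta^*+\delta\le0.04$.

**Part (a).** Let $X$ consist of $T$ copies of the origin, and suppose $\alpha<1$. An output within $\alpha$ of $e_1$ is within $1$ of $(2-\alpha)e_1$. Fact (F) at the first point contradicts (I) at the second.

**Part (b).** Let $X$ consist of $T$ unit vectors orthogonal to $e_d$, with pairwise inner products at most $\kappa$. Random vectors have this property with positive probability, since $\binom T2e^{-(d-1)\kappa^2/2}<1$. The mean of any $t$ of them has norm at most $\omega:=\sqrt{1/t+\kappa}$. We may assume $\omega<1$.

Take $0<\iota<1-\omega$. Apply (F) at $0$ and (I) at $\iota e_d$. With probability at least $0.32-0.04-0.1>0$, some output $y$ has $\|y\|>1-\iota$ and has $t$ records within $R$. Averaging their squared distances gives

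$$R^2\ge\|y\|^2+1-2\omega\|y\|\ge(1-\iota)^2+1-2\omega(1-\iota).$$

Now let $\iota\to0$.

**Part (c).** Use the same $X$, and let $\|q\|\ge1/2$. A record $x$ within $1$ of $q$ has $\langle x,q/\|q\|\rangle\ge\|q\|/2\ge1/4$. If there are $m$ such records, the norm of their sum gives $m/4\le\sqrt{m+m^2/32}$, so $m\le32\le t-2$. Thus (I) applies to every such $q$.

The shell $\{1/2\le\|q\|\le2\}$ contains a $1/2$-net of size at most $9^d$. Every point of norm at most $2$ is within $1$ of this net. Fact (F) at $0$ now gives $0.32\le9^d(e\delta^*+\delta)$, which implies the claim.

**Part (d).** Put $m=\lfloor1/(8\eta)\rfloor\ge2$, and suppose $T\le m(t-2)$. Let $a_1,\dots,a_m$ form a regular simplex centered at $0$, with $\|a_i\|^2=1/2$. Place the $T$ records at its vertices, at most $t-2$ at each.

Let $q_i=(1-1/m)a_i$. For $j\ne i$ we have $\|q_i-a_j\|^2=1+1/(2m^2)$, so (I) applies to each $q_i$. Except with probability $m(e\delta^*+\delta)<0.12$, every output $y$ is farther than $1$ from all the $q_i$. Since $\sum_iq_i=0$, averaging over $i$ then gives

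$$\|y\|^2>1-\tfrac12(1-1/m)^2\ge\tfrac12+\tfrac3{4m}\ge\tfrac12+6\eta.$$

Independently of $Y$, draw $q$ uniformly among the vectors of norm $1/\sqrt2$ orthogonal to the simplex. They lie in a space of dimension at least $d/2$. Every record is at distance exactly $1$ from $q$, so (F) applies.

An output as above with $\|y-q\|\le1+\eta$ has $\|y\|\le2$ and $2\langle y,q\rangle\ge1+6\eta-(1+\eta)^2\ge3\eta$. By the cap bound, such an output exists with probability at most $e^{\eta^2d/8}e^{-\eta^2d/4}\le e^{-4}$. Thus $0.32\le0.12+e^{-4}$, a contradiction.

**Part (e).** We use the following case of [17, Thm. 1.9]. Suppose an algorithm takes $D\ge0$ and $n$ points of $\{-1,1\}^d$, and is $(1,1/(5n))$-DP under replacement for each $D$. Suppose that, whenever the points have diameter at most $D$, it returns a point within $4D$ of their mean with probability at least $0.8$. Then $n=\Omega(\sqrt d/\log^{3/2}d)$.

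Take $n=\lfloor c\sqrt d/\log^{3/2}d\rfloor$, with $c>0$ small enough that no such algorithm exists. Put $g=\lfloor1/(4\varepsilon)\rfloor$, so that $gn\le N$. We show that $T\le gn$ is impossible, which proves the claim.

Suppose $T\le gn$. By rescaling, we may run the mechanism at any radius. Take $r=D$ if $D\ge2$, and $r=1/4$ otherwise. Run the mechanism on $g$ copies of each input point. By group privacy, this is $(1/2,\,2g\sqrt e\,\delta)$-DP under replacement of one point, and $2g\sqrt e\,\delta\le1/(5n)$.

Score each $y\in Y$ by the number of the $n$ points within $3r$ of it, and select one with probability proportional to $e^{\mathrm{score}/4}$. Return $0$ if $Y$ is empty. This selection is $(1/2,0)$-DP.

If the points have diameter at most $D$, every record is $(r,T)$-frequent. With probability at least $0.9$, some output is within $2r$ of the first point and so has score $n$. An output of score zero is then selected with probability at most $\exp(d^{1/3}-n/4)\le0.1$. An output of positive score is within $4r$ of the mean, which suffices when $D\ge2$. When $D<2$, all points coincide, and rounding the selected output to $\{-1,1\}^d$ recovers the mean exactly. We have constructed the excluded algorithm. ∎

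## Appendix C. Proof of Proposition 4

Here $k<d$ is the projection dimension of Fre-E2T and $\sigma$ is its noise scale. Let $V=\mathbb R^k\times\{0\}^{d-k}$, and let $x=De_d$ with $D\ge1$.

The Gaussian projection is almost surely invertible on $V$. Every bucket then meets $V$ in a translate of one bounded parallelepiped $P$ with nonempty interior. The point of $V$ with the same projection as $x$ has norm $DQ$, where the finite random variable $Q$ does not depend on $D$.

Choose $m$ with $\Pr[\mathrm{Bin}(m,p_s)\ge\tau]\ge0.9$. Choose a fine lattice in $V$, and then large constants $M$ and $K$, so that the following event $\mathcal G$ has probability at least $0.9$: every translate of $P$ contains between $m$ and $M$ lattice points, and $Q+\operatorname{diam}P\le K$. These choices do not depend on $D$, and $\mathcal G$ is determined by the public projection.

Let $X$ be the set of lattice points of norm at most $KD$, so $|X|=O(D^k)$. Let $O$ be the event that $\mathcal G$ holds and some released centroid, multiplied by its released count, has last coordinate above $D/2$.

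On $X$, these coordinates are pure Gaussian noise, of variance at most $M\sigma^2$ under $\mathcal G$. Hence $\Pr_X[O]\le|X|\exp(-D^2/(8M\sigma^2))$, which tends to $0$ as $D\to\infty$.

On $X\cup\{x\}$, the bucket of $x$ contains at least $m$ points of $X$ under $\mathcal G$. With probability at least $0.81p_s$, the event $\mathcal G$ holds, $x$ is sampled, and its bucket is released. The last coordinate of that noisy sum is $D$ plus Gaussian noise of variance at most $(M+1)\sigma^2$. So $\liminf_{D\to\infty}\Pr_{X\cup\{x\}}[O]\ge0.81p_s$, and the DP inequality forces $\delta\ge0.8p_s$. ∎
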